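# The Order of Damping Needed to Keep Energy-Based Stability Regions in Lossy Angle-Droop Distribution Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** When its lines are lossless, a distribution system under angle droop control has an energy function. A low enough sublevel set of this function is a stability region for every positive damping and every network size. Resistive lines break this argument. Passivity-based analysis compensates with damping of order $\rho^2$ per unit of susceptance, where $\rho$ is the r/x ratio, but it does not say how much damping is really needed.

This paper determines the order of the damping that preserves the lossless region on networks of all sizes and topologies. We consider the first-order model with fixed voltages, r/x ratios at most $\rho\le1$, and setpoint line angles at most $\theta$, bounded away from $\pi/2$. The energy level is fixed and subcritical, and the total damping is at least the weakest susceptance. If the ratios of damping to time constant agree across buses up to a fixed factor, the worst-case requirement is, up to constants,
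$$\rho^2\theta^2+\Big(\frac{\rho}{\ln(e/\rho)}\Big)^4 .$$
For arbitrary time constants, damping of order $\rho^2\theta^2+\rho^4$ suffices. The lower bound comes from radial feeders on which a disturbance of arbitrarily small energy causes a permanent pole slip. The same feeders show that the box of line angles in the passivity certificate need not be a stability region.

## I. Introduction

Inverter-interfaced resources give the operator of a distribution system direct control over damping. More damping helps the system recover from large disturbances, but it also requires more power from the inverters. Since networks grow and setpoints change, it is useful to know how little damping is enough, whatever the topology and the operating point.

We study this question for angle droop control [1], [2]. With lossless lines, the dynamics are the gradient flow of an energy function, and its sublevel sets give stability regions whose energy level does not depend on the size of the network. This construction is standard for microgrids [3] and underlies recent lossless certificates [4]. Lossy power systems have no general energy function. Classical results recover one, or a substitute, for a given network with sufficiently small conductances [5], [6].

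The difficulty is to say how small. Dörfler and Bullo [7] pointed out that this had not been quantified for arbitrary networks. They gave explicit conditions in terms of all-to-all coupling or algebraic connectivity, and these deteriorate on long feeders. Monotonicity of the line flows gives local stability on any graph [8], and recent plug-and-play certificates for lossy grids are also small-signal results [9]. The work done by the conductances has been bounded along a fault-on trajectory [10]. None of these results gives a stability region of fixed energy on lossy networks of all sizes.

The closest work is that of Cui and Zhang [1], who use equilibrium-independent passivity to trade damping against a box of line angles. For a box of fixed width, their certificate asks for damping of order $\rho^2$ per unit of susceptance. It proves that every equilibrium in the box is locally exponentially stable, with a Lyapunov function that decreases throughout the box. It provides no lower bound on the damping, and the box is not shown to be invariant.

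This paper gives upper and lower bounds on the damping that keeps a lossless energy region inside the true stability region. We assume $\rho\le 1$ and a total damping of at least the weakest susceptance. When the ratios of damping to time constant are comparable across buses, the bounds match up to constants. The requirement then has a loading term $\rho^2\theta^2$ and a term $\rho^4/\ln^4(e/\rho)$ that is present even without load. Hence the exponent two cannot be improved at fixed loading, while at light loading the correct exponent is four. Both terms are large-disturbance effects, since the setpoints in our counterexamples are locally exponentially stable.

The proofs adapt tools from parabolic equations to arbitrary graphs. These are Agmon's interpolation inequality, time-weighted smoothing estimates [11], [12], the exponential substitution of Hopf and Cole [13], truncation for integrable sources [14], and Kaplan's weighted-sum argument for blow-up [15]. All estimates that we need are proved below.

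## II. Model and Problem Formulation

### A. Distribution Systems under Angle Droop Control

Consider a finite connected network in which line $l=\{i,j\}$ has conductance $g_l$ and susceptance $b_l$. For a vector $y$ indexed by the buses, write $y_{ij}=y_i-y_j$. We use the closed-loop model in the appendix of [1]:
$$
\begin{aligned}
\tau_k\dot\delta_k&=-d_k(\delta_k-\delta_k^*)+p_k(\delta^*)-p_k(\delta),\\
p_k(\delta)&=\sum_{l=\{k,j\}}\big(g_l-g_l\cos\delta_{kj}+b_l\sin\delta_{kj}\big).
\end{aligned}\tag{1}
$$
Here $\delta^*$ is the setpoint, $\tau_k>0$ is a time constant and $d_k>0$ is a damping coefficient. Voltages are 1 per unit. Angles are real numbers and are not reduced modulo $2\pi$. The *stability region* is the set of initial states that converge to $\delta^*$. Let $\mathcal S_\gamma$ be the set of $\delta$ with $|\delta_{ij}|\le\gamma$ on every line.

**Definition 1 (Network Class).** A system belongs to $\mathcal C(\rho,\theta,d)$ if $\delta^*\in\mathcal S_\theta$ and
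$$
\min_l b_l=1,\qquad 0\le g_l\le\rho b_l,\qquad d_k\ge d\sum_{l\ni k}b_l,\qquad \sum_k d_k\ge1 .
$$
Its *spread* is $\max_k(d_k/\tau_k)\big/\min_k(d_k/\tau_k)$.

The first condition fixes the unit of power. The last holds if one bus, such as the substation, has $d_k\ge1$. It also holds automatically if there are at least $1/(2d)$ lines.

### B. The Energy Region and Its Damping Requirement

Let $x=\delta-\delta^*$, $T=\operatorname{diag}(\tau_k)$ and $D=\operatorname{diag}(d_k)$. Then (1) reads
$$T\dot x=-\nabla V(x)-f(x),\tag{2}$$
where
$$
\begin{aligned}
V(x)&=\frac12\sum_kd_kx_k^2+\sum_lb_l\int_{\delta^*_{ij}}^{\delta_{ij}}(\sin u-\sin\delta_{ij}^*)\,du,\\
f_k(x)&=\sum_{l=\{k,j\}}g_l(\cos\delta^*_{kj}-\cos\delta_{kj}).
\end{aligned}
$$
The *lossless system* is (2) with $f=0$.

Throughout the paper we fix $\bar\theta\in[0,\pi/2)$, take $\theta\le\bar\theta$, and fix a subcritical energy level
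$$0<E<\int_{\bar\theta}^{\pi/2}(\sin u-\sin\bar\theta)\,du .$$
In particular, $E<1$. The *energy region* is
$$\Omega_E=\{x:\ \delta\in\mathcal S_{\pi/2},\ V(x)\le E\}.$$
Define $\gamma\in(\bar\theta,\pi/2)$ by $\int_{\bar\theta}^{\gamma}(\sin u-\sin\bar\theta)\,du=E$. On $\mathcal S_{\pi/2}$ every term of $V$ is nonnegative, and a line with $|\delta_{ij}|>\gamma$ contributes more than $E$. Hence $\delta\in\mathcal S_\gamma$ on $\Omega_E$. The lossless system therefore leaves $\Omega_E$ invariant, and it converges from every point of $\Omega_E$ by strict convexity of $V$.

Our question is the following: *how much damping keeps $\Omega_E$ a stability region once the lines are lossy?*

**Definition 2 (Required Damping).** For $1\le\Lambda\le\infty$, let $d^\star_\Lambda(\rho,\theta)$ be the infimum of all $d>0$ such that every system in $\mathcal C(\rho,\theta,d)$ with spread at most $\Lambda$ converges to its setpoint from every $x(0)\in\Omega_E$.

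**Theorem 1 (Order of the Required Damping).** *Let $0<\rho\le1$, $0\le\theta\le\bar\theta$ and*
$$\mathcal D(\rho,\theta)=\rho^2\theta^2+\frac{\rho^4}{\ln^4(e/\rho)} .$$
*There are positive constants $c,C$ that depend only on $(\bar\theta,E)$, and $C_\Lambda$ that also depends on $\Lambda$, such that*
$$
\begin{aligned}
c\,\mathcal D(\rho,\theta)&\le d^\star_\Lambda(\rho,\theta)\le C_\Lambda\,\mathcal D(\rho,\theta)\qquad\text{for }1\le\Lambda<\infty,\\
c\,\mathcal D(\rho,\theta)&\le d^\star_\infty(\rho,\theta)\le C(\rho^2\theta^2+\rho^4).
\end{aligned}
$$

Section IV proves the upper bounds and Section V proves the lower bound.

## III. Decomposition of the Line Losses

The two terms of $\mathcal D$ come from two parts of the losses. Write $f(x)=Gx+f_2(x)$ with $G=f'(0)$. The linear part is caused by the flows at the setpoint. The remainder is generated by the disturbance itself.

We use the notation
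$$
|y|_b^2=\sum_lb_ly_{ij}^2,\quad |y|_D^2=y^\top Dy,\quad |y|_\tau^2=y^\top Ty,\quad \|y\|^2=|y|_b^2+|y|_D^2 ,
$$
and we set $\mu=\rho\theta\sqrt{2/d}$.

**Lemma 1 (Size-Independent Bounds).** *For a system in $\mathcal C(\rho,\theta,d)$ and all $x,y,z$,*
$$|z^\top Gy|\le\mu|y|_b|z|_D,\tag{3}$$
$$\|f_2'(x)y\|_1\le2\rho|x|_b|y|_b,\qquad \|f_2(x)\|_1\le\rho|x|_b^2,\tag{4}$$
$$\|y\|_\infty^2\le2d^{-1/2}\,\|y\|\,|y|_D.\tag{5}$$

*Proof.* We have
$$z^\top f'(x)y=\sum_lg_l\sin\delta_{ij}\;y_{ij}(z_i+z_j),\qquad \sum_lb_l(z_i+z_j)^2\le\frac2d|z|_D^2 .$$
Since $|\sin\delta^*_{ij}|\le\theta$ and $|\sin\delta_{ij}-\sin\delta^*_{ij}|\le|x_{ij}|$, the Cauchy–Schwarz inequality gives (3) and the first bound in (4). Integrating from $0$ to $x$ gives the second.

If $d\ge1$, then (5) follows from $d_k\ge d$. Let $d<1$. Because $\sum_kd_k\ge1$, some bus $k_0$ has $y_{k_0}^2\le|y|_D^2$. Summing the differences of $y^2$ along a simple path from $k_0$ to $k$ gives
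$$y_k^2\le|y|_D^2+\sum_lb_l|y_{ij}||y_i+y_j|\le\big(|y|_D+\sqrt{2/d}\,|y|_b\big)|y|_D\le\sqrt{3/d}\,\|y\|\,|y|_D .\qquad\blacksquare$$

The following constants depend only on $(\bar\theta,E)$:
$$\gamma'=\tfrac12\big(\gamma+\tfrac\pi2\big),\qquad\sigma=\cos\gamma',\qquad R=\sqrt{2E/\sigma}.$$
For $\delta$ in the convex set $\mathcal S_{\gamma'}$,
$$\sigma\|y\|^2\le y^\top\nabla^2V(x)\,y\le\|y\|^2,\qquad \tfrac\sigma2\|x\|^2\le V(x)\le\tfrac12\|x\|^2.\tag{6}$$

## IV. Size-Independent Stability Certification

We do not require $V$ to decrease along lossy trajectories. Instead, we compare a lossy trajectory with the lossless trajectory $x^0(t)$ that starts from the same state in $\Omega_E$. The latter has line angles at most $\gamma$ and satisfies $\|x^0(t)\|\le R$. Fix a tolerance
$$0<\eta\le\min\{\gamma'-\gamma,\ R\},$$
and note that $\eta<1$.

### A. Arbitrary Time Constants

The next lemma shows that a perturbation that is small in the energy norm has a small effect at all times, whatever the time constants are.

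**Lemma 2 (Tracking of Lossless Trajectories).** *Let $\tilde f$ be smooth with $\tilde f(0)=0$. Suppose that $|z^\top\tilde f'(x)y|\le\varepsilon\|y\|\|z\|$ whenever $\|x\|\le2R$, where $\varepsilon\le\sigma^2\eta^2/(40R^2)$. Then every solution of $T\dot x=-\nabla V(x)-\tilde f(x)$ with $x(0)\in\Omega_E$ converges exponentially to $0$, and for all $t>0$,*
$$\|x(t)-x^0(t)\|<\eta,\qquad|\dot x(t)|_\tau^2\le\frac{9R^2}{\sigma t}.$$

*Proof.* Let $w=x-x^0$ and consider the maximal initial interval on which $\|w\|<\eta$. There $\|x\|\le2R$, and $\delta\in\mathcal S_{\gamma'}$ because $b_l\ge1$. Also note that $\varepsilon\le\sigma/2$.

Put $v=\dot x$ and $\psi=|v|_\tau^2$. Differentiating the equation gives $T\dot v=-(\nabla^2V+\tilde f')v$. By (6),
$$\dot\psi\le-\sigma\|v\|^2,\qquad\psi=-v^\top(\nabla V+\tilde f)\le3R\|v\| .$$
Hence $\dot\psi\le-\sigma\psi^2/(9R^2)$, which gives $\psi(t)\le9R^2/(\sigma t)$. Consequently,
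$$\int_{t/2}^t\|v\|^2\le\frac{\psi(t/2)}\sigma\le\frac{18R^2}{\sigma^2t}.$$
The same bound holds for $\dot x^0$, so
$$\int_{t/2}^t\|\dot w\|^2\le\frac{72R^2}{\sigma^2t}.\tag{7}$$

Subtracting the two equations and multiplying by $2w^\top$ gives
$$\frac{d}{dt}|w|_\tau^2\le-2\sigma\|w\|^2+4R\varepsilon\|w\|\le-\sigma\|w\|^2+\frac{4R^2\varepsilon^2}{\sigma}.$$
Since $w(0)=0$, we obtain $\int_0^t\|w\|^2\le4R^2\varepsilon^2t/\sigma^2$. Together with (7), this yields
$$\|w(t)\|^2\le\frac2t\int_{t/2}^t\|w\|^2+2\int_{t/2}^t\|w\|\|\dot w\|\le(8\varepsilon+34)\frac{\varepsilon R^2}{\sigma^2}\le0.95\,\eta^2 .$$
The interval is therefore $[0,\infty)$. Finally, $\frac{d}{dt}|x|_\tau^2\le-\sigma\|x\|^2$ gives exponential convergence. $\blacksquare$

Let $L$ be the Laplacian with weights $b_l$, and let $X=\max_k[(D+L)^{-1}]_{kk}$. This is the smallest constant with $\|y\|_\infty^2\le X\|y\|^2$ for all $y$. By (5), $X\le2/\sqrt d$.

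**Theorem 2 (Certificate for All Time Constants).** *Consider a system in $\mathcal C(\rho,\theta,d)$ with*
$$\rho\theta\sqrt{2/d}+4R\rho\sqrt X\le\frac{\sigma^2\eta^2}{40R^2}.\tag{8}$$
*Then every trajectory from $\Omega_E$ satisfies $\|x-x^0\|<\eta$ at all times and converges exponentially. Condition (8) holds if $d\ge C(\rho^2\theta^2+\rho^4)$, where $C$ depends only on $(\bar\theta,E,\eta)$.*

*Proof.* By (3) and (4), Lemma 2 applies to $\tilde f=f$, with $\varepsilon$ equal to the left side of (8). The last claim follows from $X\le2/\sqrt d$. $\blacksquare$

A bound $X\le X_0$ is equivalent to the linear matrix inequalities $D+L\succeq X_0^{-1}e_ke_k^\top$ for all $k$. Thus, once $d$ and $X_0$ are chosen to meet (8), the damping coefficients can be optimized by a convex program, as in [1].

### B. A Logarithmic Gain for Bounded Spread

Below $d\approx\rho^4$, the bound on $f_2$ in the energy norm is no longer small. However, $f_2$ remains small in $\ell_1$ as long as the energy grows by at most a small power of $1/\rho$. The next theorem shows that this is enough to protect every line.

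**Theorem 3 (Order-Optimal Certificate).** *Let $\Lambda<\infty$. There is a constant $C_*$, depending only on $(\bar\theta,E,\eta,\Lambda)$, with the following property. Let $0<\rho\le1$ and $d\ge C_*\mathcal D(\rho,\theta)$, and consider a system in $\mathcal C(\rho,\theta,d)$ with spread at most $\Lambda$. Then every trajectory from $\Omega_E$ converges exponentially and satisfies $|x_{ij}-x^0_{ij}|<\eta$ on all lines at all times.*

*Proof.* Rescale time so that $\tau_k\le d_k\le\Lambda\tau_k$, and put $h=1+\rho d^{-1/4}$. The letter $C$ denotes constants that depend only on $(\bar\theta,E,\eta,\Lambda)$, and $\Gamma$ denotes quantities of the form $Ce^{Ch}$. Both may change from line to line. Until the last step, assume that
$$\mu\le\frac{\sigma^2\eta^2}{160R^2},\qquad\rho\le\frac\sigma{40}.\tag{9}$$

Let $x^1$ solve $T\dot x^1=-\nabla V(x^1)-Gx^1$ from the same initial state. Lemma 2 with tolerance $\eta/2$ gives
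$$\|x^1-x^0\|<\eta/2,\qquad\|x^1\|\le2R,\qquad|\dot x^1|_\tau^2\le C/t.\tag{10}$$
Now let $w=x-x^1$, and let $I$ be the maximal initial interval on which $|w_{ij}|<\eta/2$ for all lines. Steps 1–5 take place on $I$, where $\delta\in\mathcal S_{\gamma'}$. As before, $v=\dot x$ and $\psi=|v|_\tau^2$.

*Step 1: Maximum principle.* On $\mathcal S_{\gamma'}$, the matrix $\nabla^2V+f'$ has row sums $d_k$, and its entry for a line $\{k,j\}$ is
$$-(b_l\cos\delta_{kj}+g_l\sin\delta_{kj})\le-b_l(\sigma-\rho)\le0 .$$
Its average over the segment from $0$ to $x$ has the same properties. Thus both $v$ and $x$ solve equations $T\dot y=-A(t)y$ in which $A(t)$ has nonpositive off-diagonal entries and row sums $d_k\ge\tau_k$. Looking at a component of largest modulus shows that $\|v\|_\infty$ and $e^t\|x\|_\infty$ are nonincreasing. By (5) and (10),
$$\rho\|x\|_\infty\le Ch,\qquad\rho\|w\|_\infty\le Ch.\tag{11}$$

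*Step 2: Integrated energy.* Set $\kappa=8\rho/\sigma$ and
$$\phi_k=\kappa^{-1}\sinh\kappa x_k,\qquad\Phi=\kappa^{-2}\sum_k\tau_k(\cosh\kappa x_k-1).$$
Then $\dot\Phi=-\phi^\top(\nabla V+f)$.

On each line, the mean value theorem gives $\phi_{ij}=c_lx_{ij}$ with $c_l\ge1$. Since $\kappa|x_{ij}|\le\kappa\pi<\ln2$, we have $\cosh\kappa x_k\le2c_l$ at both ends $k$ of the line. Hence
$$|\phi_k|\le2c_l/\kappa,\qquad\phi_k^2\le2c_l\,x_k\phi_k .$$
Also $|\cos\delta_{ij}^*-\cos\delta_{ij}|\le\theta|x_{ij}|+x_{ij}^2/2$. The contribution of line $l$ to $\phi^\top(\nabla V+f)$, divided by $b_l$, is therefore at least
$$
\sigma c_lx_{ij}^2-\frac{2\rho}{\kappa}c_lx_{ij}^2-\rho\theta|x_{ij}||\phi_i+\phi_j|
\ \ge\ \frac\sigma2x_{ij}^2-\frac{4\rho^2\theta^2}{\sigma}(x_i\phi_i+x_j\phi_j).
$$
With the weights $b_l$, the last terms sum to at most $(2\mu^2/\sigma)\sum_kd_kx_k\phi_k$. This is at most half of the damping contribution $\sum_kd_kx_k\phi_k$. Since $x_k\phi_k\ge x_k^2$, we get $\dot\Phi\le-\frac\sigma2\|x\|^2\le-\sigma V$.

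By (11), $\Phi(0)\le\frac12R^2\cosh(\kappa\|x(0)\|_\infty)\le\Gamma$. Therefore
$$\int_IV\,dt\le\Gamma.\tag{12}$$

*Step 3: Pointwise energy and velocity.* Let $m=\rho\|v\|_\infty$. Lemma 1, (6) and Young's inequality give
$$\dot V=-\psi-v^\top f\le-\tfrac34\psi+CV(1+m),\tag{13}$$
$$\dot\psi\le-2(\sigma-\mu)\|v\|^2+4|x|_b\|v\|m\le-\sigma\|v\|^2+CVm^2.\tag{14}$$
Put $W=V+t\psi/4$ and $J=\psi+t\|v\|^2$. By (5),
$$m^2\le Ch^2\|v\|\sqrt\psi\le Ch^2t^{-1/2}J.\tag{15}$$
As long as $W\le2E$, these three bounds imply
$$\dot W\le-\tfrac\sigma4J+C+Cht^{-1/4}\sqrt J+Ch^2t^{1/2}J .$$
Let $t_0=c_1h^{-4}$, where $c_1\le1$ is a small constant. For $t\le t_0$, the last inequality gives
$$\dot W\le-\tfrac\sigma8J+C+Ch^2t^{-1/2}.$$
Decrease $c_1$ so that the last two terms have integral at most $E/2$ over $[0,t_0]$. Since $W(0)\le E$, it follows that $W\le3E/2$ and $\int J\le C$ on $I\cap[0,t_0]$.

Suppose that $t_0\in I$. Because $m$ is nonincreasing, (15) gives
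$$\tfrac23t_0^{3/2}m(t_0)^2\le\int_0^{t_0}t^{1/2}m^2\,dt\le Ch^2 .$$
So $m\le Ch^4$ after time $t_0$. Integrating (13) and (14) from $t_0$ and using (12) shows that $V,\psi\le\Gamma$ for $t\ge t_0$.

With $\hat t=\min\{t,1\}$, we have proved that on all of $I$,
$$V\le\Gamma,\qquad\hat t\,\psi\le\Gamma,\qquad\int_0^tV\le\Gamma\hat t.\tag{16}$$

*Step 4: The error is small in a weighted $\ell_{3/2}$ norm.* The error satisfies
$$T\dot w=-Aw-Gw-f_2(x),\qquad A=\int_0^1\nabla^2V(x^1+sw)\,ds.\tag{17}$$
The matrix $A$ is the sum of $D$ and a symmetric Laplacian with weights at least $\sigma b_l$.

Let $\xi_k=\operatorname{sign}(w_k)|w_k|^{1/2}$ and $\bar w_l=\max\{|w_i|,|w_j|\}$. A line with $\bar w_l=0$ contributes nothing to $\xi^\top(A+G)w$. Any other line contributes at least
$$b_l\Big(\frac{\sigma w_{ij}^2}{2\sqrt{\bar w_l}}-2\rho\theta|w_{ij}|\sqrt{\bar w_l}\Big)\ge-\frac{2\rho^2\theta^2}{\sigma}\,b_l\,\bar w_l^{3/2}.$$
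These terms sum to at least $-(\mu^2/\sigma)\sum_kd_k|w_k|^{3/2}$, while $D$ contributes $\sum_kd_k|w_k|^{3/2}$. Hence $\xi^\top(A+G)w\ge0$. By (4) and (11),
$$\frac23\frac{d}{dt}\sum_k\tau_k|w_k|^{3/2}\le\|f_2(x)\|_1\|w\|_\infty^{1/2}\le C\sqrt{\rho h}\,V .$$
Using (16), we conclude that
$$\sum_k\tau_k|w_k|^{3/2}\le\Gamma\rho^{1/2}\,\hat t.\tag{18}$$

*Step 5: The error is small on every line.* Fix a positive $t\in I$ and a line $\{i,j\}$. Let $\Pi$ be the projection of $\mathbb R$ onto the interval between $w_i$ and $w_j$, and set $\zeta_k=\Pi(w_k)-\Pi(0)$.

Since $\Pi$ is nondecreasing, every bus and every line contributes a nonnegative amount to $\zeta^\top Aw$. The chosen line contributes at least $\sigma w_{ij}^2$. Moreover, $|\zeta_k|\le\min\{1,|w_k|\}$, so $\zeta_k^2\le|w_k|^{3/2}$. By (18), $|\zeta|_\tau^2\le\Gamma\rho^{1/2}\hat t$.

From (10) and (16), $|\dot w|_\tau^2\le\Gamma/\hat t$ and $|w|_b\le\Gamma$. Multiplying (17) by $\zeta^\top$ now gives
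$$\sigma w_{ij}^2\le|\dot w|_\tau|\zeta|_\tau+\mu\sqrt\Lambda\,|w|_b|\zeta|_\tau+\|f_2(x)\|_1\le\Gamma\rho^{1/4}.$$

*Step 6: Choice of constants.* Step 5 says that $w_{ij}^2\le C_1e^{C_1h}\rho^{1/4}$ on $I$ for some constant $C_1$. The hypothesis on $d$ gives
$$\mu\le\sqrt{2/C_*},\qquad h\le1+C_*^{-1/4}\ln(e/\rho).$$
Take $C_*\ge(8C_1)^4$ large enough for the first condition in (9). Then $w_{ij}^2\le C_1e^{C_1+1}\rho^{1/8}$.

Hence there is a constant $\rho_0\le\sigma/40$ such that $|w_{ij}|\le\eta/4$ on $I$ whenever $\rho\le\rho_0$. In this case $I=[0,\infty)$. The bound on the line angles follows from (10), and exponential convergence follows from Step 1.

If $\rho>\rho_0$, then $\rho^2\theta^2+\rho^4\le\ln^4(e/\rho_0)\,\mathcal D(\rho,\theta)$. Theorem 2 covers this case after $C_*$ is enlarged. $\blacksquare$

Theorems 2 and 3, with $\eta=\min\{\gamma'-\gamma,R\}$, give the upper bounds in Theorem 1.

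## V. Case Study: A Worst-Case Feeder

We now construct feeders that attain the order in Theorem 3. The far end of the feeder starts with a phase lag that is spread over many lines. The extra losses caused by this lag must be supplied through a weak tie to the substation, and they eventually overload it.

### A. A Permanent Pole Slip

Let $0<\rho\le1$, $0\le\vartheta\le1/8$, $K\ge16$ and $H\ge5$. Let $N\ge16(H+1/\rho)$ be an integer, and put $d=N^{-2}$. The feeder is the path on buses $0,1,\dots,N$ with the following data.

- The tie $\{0,1\}$ has $b=1$, $g=0$ and $\delta_0^*=\delta_1^*$.
- For $1\le k<N$, the line $\{k,k+1\}$ has $b=K$, $g=\rho K$ and $\delta_k^*-\delta_{k+1}^*=\vartheta$.
- Bus $0$ has $\tau_0=d_0=4$. Every other bus has $\tau_k=d_k=2Kd$.

This system belongs to $\mathcal C(\rho,\vartheta,d)$ and has spread $1$. Its setpoint is locally exponentially stable, since $\nabla^2V(0)+G$ has nonpositive off-diagonal entries and positive row sums. The initial state is
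$$x_0(0)=0,\qquad x_k(0)=-H\,\frac{k-1}{N-1}\quad(1\le k\le N).$$
Its line angles are at most $1/4$, and
$$V(x(0))\le\tfrac12\|x(0)\|^2\le2KH^2/N.\tag{19}$$

**Lemma 3 (Permanent Slip).** *There is an absolute constant $C_0\ge1$ with the following property. Let $Y=K(\rho\vartheta+1/N)$. If*
$$Y\le\tfrac1{12},\qquad YHe^{\rho H/32}\ge C_0,\tag{20}$$
*then $x_1(t)-x_0(t)\le-3\pi/2$ for all large $t$. In particular, the trajectory does not converge to the setpoint.*

The proof uses Kamke's comparison principle [16]. If $F(t,y)$ is continuous, locally Lipschitz in $y$, and each $F_k$ is nondecreasing in $y_j$ for $j\ne k$, then a subsolution of $\dot y=F(t,y)$ that starts below a supersolution stays below it.

*Proof.* For $|s|\le1/8$, define
$$
\begin{aligned}
P(s)&=\rho\big(\cos\vartheta-\cos(\vartheta+s)\big)+\big(\sin(\vartheta+s)-\sin\vartheta\big),\\
Q(s)&=\rho\big(\cos\vartheta-\cos(\vartheta+s)\big)-\big(\sin(\vartheta+s)-\sin\vartheta\big).
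\end{aligned}
$$
Both $P'$ and $-Q'$ lie in $[1/2,5/4]$. Extend $P$ and $Q$ affinely to $C^1$ bijections of $\mathbb R$.

Let $s_k=x_k-x_{k+1}$ for $1\le k<N$, and let $s_N=0$. Define $s_0$ by $KQ(s_0)=\sin(x_1-x_0)$, so that $|s_0|\le2/K\le1/8$. As long as all $|s_k|\le1/8$, the dynamics are
$$2d(\dot x_k+x_k)=-P(s_k)-Q(s_{k-1}),\qquad1\le k\le N,\tag{21}$$
together with $4(\dot x_0+x_0)=\sin(x_1-x_0)$. The last equation gives $|x_0|\le1/4$ and $|\dot x_0|\le1/2$. Taking differences in (21) gives
$$2d(\dot s_k+s_k)=P(s_{k+1})-P(s_k)+Q(s_k)-Q(s_{k-1}),\qquad1\le k<N.\tag{22}$$
The comparison principle applies to (22), with $s_0$ as an input. Comparison with the constants $\pm1/8$ shows that $|s_k|\le1/8$ at all times. Thus (21) describes the true trajectory.

*Step 1: A slip cannot be undone.* We first construct a steady state of (21) that exports unit power through the tie. For $\lambda\ge0$, set $\hat x_N=-\lambda$ and $\hat s_N=0$, and define backwards
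$$Q(\hat s_{k-1})=-P(\hat s_k)-2d\hat x_k\quad(k\ge1),\qquad \hat x_{k-1}=\hat x_k+\hat s_{k-1}\quad(k\ge2).$$
By induction, all $\hat s_k\le0$ and $\hat x_1\le\dots\le\hat x_N=-\lambda$. The value $Q(\hat s_0)$ is continuous in $\lambda$, vanishes at $\lambda=0$, and is at least $2d\lambda$. Choose $\lambda$ so that $Q(\hat s_0)=1/K$.

The vector $\hat s$ is a constant solution of (22). That equation rules out a negative minimum at an interior index, so all $\hat s_k\ge\hat s_0\ge-1/8$. By convexity, $(P+Q)(s)\ge2\rho\vartheta s$ on $[-1/8,0]$. Summing the steady-state equations gives
$$\frac{2|\hat x_1|}{N}\ge-2d\sum_{k=1}^N\hat x_k=\frac1K+\sum_{k=1}^{N-1}(P+Q)(\hat s_k)\ge\frac1K-2\rho\vartheta|\hat x_1| .$$
Therefore $\hat x_1\le-1/(2Y)\le-6$.

Along the true trajectory, $s_0(t)\ge\hat s_0$ and $s_k(0)\ge0\ge\hat s_k$. Comparison gives $s_1(t)\ge\hat s_1$. Whenever $x_1-x_0=-3\pi/2$, we have $s_0=\hat s_0$ and $x_1\ge-5$. Then (21) yields
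$$\dot x_1\le\hat x_1-x_1\le-1,$$
and so $\dot x_1-\dot x_0\le-1/2$. Hence $x_1-x_0$ can cross $-3\pi/2$ only downwards.

*Step 2: A slip occurs.* Suppose that $x_1-x_0>-3\pi/2$ at all times. Then $x_1>-5\ge-H$, and comparison in (21) for $k\ge2$ gives $x_k\ge-H$.

We also have $x_k<1$ for all $k\ge1$. Indeed, the first bus to reach $1$ would have $P(s_k)\ge0$ and $Q(s_{k-1})\ge0$, where for $k=1$ we use $\sin(1-x_0)>0$. This would give $\dot x_k\le-1$, which is impossible.

Define
$$\kappa=\rho/4,\quad\nu=\sqrt{10+2\rho H},\quad\omega=\nu/N,\quad q=1-\omega,\quad a=\omega\cos\vartheta+(1+q)\rho\sin\vartheta .$$
Since $\nu\le4+\rho H$, we have $\omega\le\rho/4$. Since $\nu\ge2$, we also have
$$Y/K\le\omega/2+\rho\vartheta\le a\le1/2 .$$
The Appendix verifies the scalar inequality
$$P(s)+qe^{\kappa s}Q(s)\ge a\,\frac{e^{\kappa s}-1}{\kappa},\qquad|s|\le\tfrac18.\tag{23}$$

Let
$$Z_k=e^{\kappa(1-x_k)},\qquad z_k=\frac{Z_k-1}{\kappa}\ge0,\qquad M=\sum_{k=1}^Nq^kz_k .$$
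By (21),
$$2d\dot z_k=Z_k\big(P(s_k)+Q(s_{k-1})\big)+2dZ_kx_k .$$
The inequality $ue^u\le(1+u)(e^u-1)$, with $u=\kappa(1-x_k)$, bounds the last term:
$$2dZ_kx_k\ge-2d\big(1+\kappa(H+1)\big)z_k\ge-\frac{\omega^2}4z_k\ge-\frac{a\omega}2z_k .$$
For the other terms, we use $Z_{k+1}=e^{\kappa s_k}Z_k$ and (23):
$$
\begin{aligned}
\sum_{k=1}^Nq^kZ_k\big(P(s_k)+Q(s_{k-1})\big)&\ge-\frac{Z_1}K+a\sum_{k=1}^{N-1}q^k(z_{k+1}-z_k)\\
&\ge-\frac{Z_1}K+a(\omega M-z_1).
\end{aligned}
$$
Because $x_1>-5$ and $\kappa\le1/4$, we have $Z_1<5$ and $z_1<14$. With $Ka\ge Y$ and $Y\le1/12$, this gives
$$2d\dot M\ge\frac a2\Big(\omega M-\frac{14}Y\Big).\tag{24}$$

Initially, at least $N/2$ buses have $x_k\le-H/2$, and $q^k\ge e^{-2\nu}$ for all $k\le N$. Using $e^u-1\ge ue^{u/2}$ for $u\ge0$ and $2\nu\le\nu^2/64+64\le\rho H/32+65$, we obtain
$$\omega M(0)\ge2\nu e^{-2\nu}\,\frac{e^{\rho H/8}-1}{\rho}\ge\tfrac12e^{-65}He^{\rho H/32}.$$
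Take $C_0=30e^{65}$. Then (20) gives $\omega M(0)>14/Y$, and (24) forces $M\to\infty$. This contradicts $x_k\ge-H$. So $x_1-x_0$ reaches $-3\pi/2$, and by Step 1 it never rises above that value again. $\blacksquare$

### B. The Lower Bound in Theorem 1

The class $\mathcal C(\rho,\theta,d)$ grows as $d$ decreases. Hence any feeder with $\vartheta\le\theta$ that satisfies (20) and $2KH^2/N\le E$ proves $d_\Lambda^\star\ge N^{-2}$ for every $\Lambda$. We use two such feeders.

*A loaded feeder.* For $\theta>0$, take
$$\vartheta=\frac\theta{1000},\qquad K=\frac1{24\rho\vartheta},\qquad H=24C_0,\qquad N=\Big\lceil\frac{H^2}{E\rho\vartheta}\Big\rceil .$$
These parameters are admissible because $\vartheta<1/600$ and $E<1$. We have $1/24\le Y\le1/12$, so (20) holds. By (19), the energy is at most $E/12$. Thus $d_\Lambda^\star\ge c\rho^2\theta^2$.

*An unloaded feeder.* For a constant $B\ge64$, take
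$$\vartheta=0,\qquad K=16,\qquad H=\frac{B\ln(e/\rho)}\rho,\qquad N=\Big\lceil\frac{32H^2}E\Big\rceil .$$
These parameters are admissible, the energy is at most $E$, and $Y=16/N\le1/12$. Since $N\le64H^2/E$ and $H\le B(e/\rho)^2$,
$$YHe^{\rho H/32}\ge\frac{E}{4H}\Big(\frac e\rho\Big)^{B/32}\ge\frac E{4B}\,e^{B/32-2}.$$
This exceeds $C_0$ for some $B$ that depends only on $E$. Thus $d_\Lambda^\star\ge c\rho^4/\ln^4(e/\rho)$.

The larger of the two bounds is at least their average. This completes the proof of Theorem 1. $\blacksquare$

### C. Comparison with the Passivity-Based Certificate

The certificate of [1] assigns a parameter $\alpha_l>0$ to each line. Its box $\mathcal S$ consists of the states with $|\delta_{ij}|\le\arctan(b_l\alpha_l/g_l)$ on every line, and its damping condition can be written as
$$D\succ\sum_l\chi_l(e_i+e_j)(e_i+e_j)^\top,\qquad\chi_l=\tfrac14\alpha_l\sqrt{g_l^2+b_l^2\alpha_l^2}.\tag{25}$$
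For a line with $g_l=\rho b_l$ and angle limit $\varphi$, the weight is $\chi_l=b_l\rho^2\sin\varphi/(4\cos^2\varphi)$. At a fixed angle limit, (25) therefore requires damping of order $\rho^2$, even without load.

Condition (25) does guarantee local exponential stability. The next result shows that it does not guarantee convergence from all of $\mathcal S$.

**Corollary 1 (The Box Need Not Be a Stability Region).** *For every sufficiently small $\rho>0$, there are a radial system with r/x ratios at most $\rho$ and parameters $\alpha_l$ satisfying (25), such that the setpoint lies in $\mathcal S$ but some trajectory starting in $\mathcal S$ does not converge to it.*

*Proof.* Take $\vartheta=0$, $H=12C_0$, $N=\lceil16(H+1/\rho)\rceil$ and $K=N/12$. Then $Y=1/12$ and Lemma 3 applies.

On each lossy line, choose $\alpha_l$ so that the angle limit is $\varphi=H/(N-1)=O(\rho)$. The setpoint and the initial state then lie in $\mathcal S$, and $\chi_l=O(K\rho^3)$. On the lossless tie, $\chi_l$ can be made arbitrarily small. Condition (25) holds if $d_k>2\sum_{l\ni k}\chi_l$ at every bus. This is the case for small $\rho$, because $d_0=4$ and $d_k=2K/N^2$ is of order $K\rho^2$ for $k\ge1$. $\blacksquare$

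## VI. Conclusion

For the class of angle-droop networks in Definition 1 with $\rho\le1$ and bounded spread, the damping that preserves a fixed lossless energy region has worst-case order $\rho^2\theta^2+\rho^4/\ln^4(e/\rho)$. The upper bound holds for every topology, and radial feeders attain it through actual loss of convergence. No other certification method can therefore improve this order. For unrestricted time constants, the order is determined when $\theta\ge\rho$, and a gap of at most a factor of order $\ln^4(e/\rho)$ remains at lighter loading.

These results are scaling laws. The constants are far from optimized, and the counterexamples use long feeders whose accumulated angle deviation is many radians. Sharp constants, and extensions to voltage dynamics and inertia, are left open.

## References

[1] W. Cui and B. Zhang, "Equilibrium-independent stability analysis for distribution systems with lossy transmission lines," arXiv:2203.04580, 2022.

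[2] Y. Zhang and L. Xie, "A transient stability assessment framework in power electronic-interfaced distribution systems," *IEEE Trans. Power Syst.*, vol. 31, 2016.

[3] C. De Persis and N. Monshizadeh, "Bregman storage functions for microgrid control," *IEEE Trans. Autom. Control*, vol. 63, 2018.

[4] M. Chertkov, "When gigawatts of computational load disappear: Cycle-space certificates for grid synchronization and transient stability," arXiv:2609.27989, 2026.

[5] H.-D. Chiang, "Study of the existence of energy functions for power systems with losses," *IEEE Trans. Circuits Syst.*, vol. 36, 1989.

[6] N. G. Bretas and L. F. C. Alberto, "Lyapunov function for power systems with transfer conductances: Extension of the invariance principle," *IEEE Trans. Power Syst.*, vol. 18, 2003.

[7] F. Dörfler and F. Bullo, "Synchronization and transient stability in power networks and nonuniform Kuramoto oscillators," *SIAM J. Control Optim.*, vol. 50, 2012.

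[8] R. Delabays, S. Jafarpour, and F. Bullo, "Multistability and anomalies in oscillator models of lossy power grids," *Nature Commun.*, vol. 13, 2022.

[9] P. Vorobev, A. Gorbunov, Y. Chen, J. Bialek, and B. Chaudhuri, "Plug-and-play stability certificates compliant with black-box models of devices," arXiv:2609.26510, 2026.

[10] M. Mešter, "A time-to-boundary margin for transient stability: Unifying critical clearing time and operating-point drift," arXiv:2607.02070, 2026.

[11] H. Fujita and T. Kato, "On the Navier–Stokes initial value problem. I," *Arch. Rational Mech. Anal.*, vol. 16, 1964.

[12] H. Brézis, *Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert*. North-Holland, 1973.

[13] E. Hopf, "The partial differential equation $u_t+uu_x=\mu u_{xx}$," *Comm. Pure Appl. Math.*, vol. 3, 1950.

[14] L. Boccardo and T. Gallouët, "Non-linear elliptic and parabolic equations involving measure data," *J. Funct. Anal.*, vol. 87, 1989.

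[15] S. Kaplan, "On the growth of solutions of quasi-linear parabolic equations," *Comm. Pure Appl. Math.*, vol. 16, 1963.

[16] H. L. Smith, *Monotone Dynamical Systems*. American Mathematical Society, 1995.

## VII. Appendix

### Proof of Inequality (23)

Let $\Delta(s)$ be the left side of (23) minus the right side. Since $P(0)=Q(0)=0$ and $a=P'(0)+qQ'(0)$, we have $\Delta(0)=\Delta'(0)=0$. Moreover,
$$\Delta''=2\rho\cos(\vartheta+s)+(qe^{\kappa s}-1)Q''+qe^{\kappa s}\big(2\kappa Q'+\kappa^2Q\big)-a\kappa e^{\kappa s}.$$
For $|s|\le1/8$ we have $|\vartheta+s|\le1/4$, so the first term is at least $1.9\rho$. On the same interval,
$$|Q'|,\,|Q''|\le\tfrac54,\qquad|Q|\le\tfrac16,\qquad e^{\kappa s}\le1.04,\qquad|qe^{\kappa s}-1|\le0.3\rho .$$
With $\kappa=\rho/4$ and $a\le1/2$, the other three terms are at most $0.38\rho$, $0.67\rho$ and $0.13\rho$ in absolute value. Hence $\Delta''>0$, and so $\Delta\ge0$ on $[-1/8,1/8]$. $\blacksquare$
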